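\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newt heorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\tr}{tr}

\title{Quantum Non-Identical Mean Estimation without a Clock:\\
A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Li, Wang, Xue, Zhang and Zhong showed that quantum mean estimation keeps a nearly quadratic speed-up when the oracle is replaced, every $m$ calls, by another with the same mean. Their algorithm knows when the replacements occur. We ask what happens when it knows only a set $\cL$ of possible lifetimes, and determine the answer for every $\cL$ up to constant factors. Let $g$ count the positive integers that are not sums of lifetimes. For bounded random variables, the sample complexity is $\Theta(\epsilon^{-2})$ if $g\le1$ and $\Theta(\epsilon^{-1}+g^{-1/2}\epsilon^{-3/2})$ otherwise. In particular, for fixed $m\ge3$, allowing lifetimes $m$ and $m+1$ moves the exponent from $1$ to exactly $3/2$. Under a variance bound $\sigma^2$ alone, the complexity is $\Theta(\sigma/\epsilon+\sigma^2/(m\epsilon^2))$, where $m$ is the shortest lifetime. Our main algorithm cancels the bias caused by replacements that it misses, and uses those that it detects to predict future calls. Our lower bounds leave it uncertain on which side of a call a replacement falls, and allow unlimited workspace.
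\end{abstract}

\section{Introduction}

Estimating the mean of a $[0,1]$-valued random variable to error $\epsilon$ takes $\Theta(\epsilon^{-2})$ classical samples. With a unitary that prepares the distribution, and its inverse, $O(\epsilon^{-1})$ calls suffice \cite{BHMT,Mon}. Kothari and O'Donnell \cite{KO} obtained the optimal bound $O(\sigma/\epsilon)$ for variance $\sigma^2$.

The classical sample mean still works if every sample comes from a different source with the same mean. Hu et al.~\cite{Hu} introduced the corresponding quantum problem, where each oracle may be used $m$ times. For bounded variables and $m=\Omega(\log\epsilon^{-1})$, they gave an estimator with $O(\epsilon^{-1}\log\epsilon^{-1})$ calls. They also excluded a speed-up for $m=1$ when the workspace is small, and proved an $\Omega(1/(m\epsilon))$ bound for Bernoulli variables.

The sample mean has a second kind of robustness: it need not be told when the source changes. The estimator of \cite{Hu} does use this information, since it must uncompute each oracle's garbage before that oracle expires. A simulator that is reseeded, or a device that is recalibrated, may give no such notice. This suggests the following question.

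\begin{center}
\emph{How much of the quantum speed-up survives when replacements are not announced?}
\end{center}

\subsection{Contributions}

Suppose each oracle answers a number of consecutive calls belonging to a known set $\cL$. The oracles and their actual lifetimes are fixed in advance but hidden. Using the oracles of \cite{Hu} in turn corresponds to $\cL=\{m\}$. Let $g\in\{0,1,\ldots,\infty\}$ be the number of positive integers that are not sums of elements of $\cL$.

\begin{theorem}[Theorems \ref{thm:up}, \ref{thm:low} and \ref{thm:one}]\label{thm:main}
For random variables in $[0,1]$, the sample complexity with lifetimes in $\cL$ is
\[
\Theta\Bigl(\frac1{\epsilon^2}\Bigr)\quad\text{if }g\le1,
\qquad\qquad
\Theta\Bigl(\frac1\epsilon+\frac1{\sqrt g\,\epsilon^{3/2}}\Bigr)\quad\text{if }2\le g\le\infty .
\]
The implied constants do not depend on $\cL$.
\end{theorem}

The proof uses an estimator that assumes nothing about lifetimes. Write $\ket{\psi_t}$ for the state prepared by the oracle that answers call $t$.

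\begin{theorem}[Corollary \ref{cor:var} and Theorem \ref{thm:low}]\label{thm:variation}
Suppose the variables lie in $[0,1]$ and $\sum_t(1-|\langle\psi_t|\psi_{t+1}\rangle|^2)\le V$ for a known $V$. The sample complexity is $\Theta(\min\{\sqrt{1+V}/\epsilon,\ \epsilon^{-2}\})$. The same holds under the promise of at most $V$ replacements.
\end{theorem}

For comparison, protecting amplitude estimation against $V$ replacements by taking a median costs $O((1+V)/\epsilon)$ calls. For heavy-tailed variables, only the shortest lifetime matters.

\begin{theorem}[Theorems \ref{thm:upvar} and \ref{thm:lowvar}]\label{thm:heavy}
For variances at most $\sigma^2$ and $m=\min\cL$, the sample complexity is $\Theta(\sigma/\epsilon+\sigma^2/(m\epsilon^2))$.
\end{theorem}

The following table gives some cases. In its first three rows, $m\ge3$.

\begin{center}
\begin{tabular}{llll}
\toprule
Lifetimes & $g$ & Values in $[0,1]$ & Variance at most $1$\\
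\midrule
exactly $m$ & $\infty$ & $\epsilon^{-1}$ & $\epsilon^{-1}+m^{-1}\epsilon^{-2}$\\
$m$ or $m+1$ & $m(m-1)/2$ & $\epsilon^{-1}+m^{-1}\epsilon^{-3/2}$ & $\epsilon^{-1}+m^{-1}\epsilon^{-2}$\\
at least $m$ & $m-1$ & $\epsilon^{-1}+m^{-1/2}\epsilon^{-3/2}$ & $\epsilon^{-1}+m^{-1}\epsilon^{-2}$\\
$2$ or $3$ & $1$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
$2$ or $4$ & $\infty$ & $\epsilon^{-1}$ & $\epsilon^{-2}$\\
$2$ or $5$ & $2$ & $\epsilon^{-3/2}$ & $\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{center}

Short lifetimes differ from short coherence times. Ambainis, Gily\'en and Kokainis \cite{AGK} show that amplitude estimation with one fixed oracle costs $\Theta(\epsilon^{-1}+m^{-1}\epsilon^{-2})$ if all qubits are measured every $m$ calls. For $m\le1/\epsilon$, our bound for bounded variables and lifetimes at least $m$ is the geometric mean of that cost and $1/\epsilon$. Recent work on sensing \cite{KR} and bandits \cite{NS} lets the estimated parameter itself move. Our lower bounds keep the whole distribution of the random variable fixed and change only its implementation.

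\subsection{Techniques}

\subsubsection{Upper Bound}

Two calls to one oracle can write its mean into the phase of a probe qubit. The procedure has a heralded error that we correct, in the spirit of error-corrected metrology \cite{KLSL,ZZPJ}. A replacement between the calls biases the phase. We show that the failure branch of a swap test carries the opposite bias. Mixing the two procedures gives a phase with the correct sign for \emph{every} pair of oracles. As a result, $k$ replacements among $n$ calls cause error only $O(\sqrt k/n)$.

A failed swap test also locates a replacement exactly. If $j$ is not a sum of lifetimes, no replacement can occur $j$ calls later. Thus $k$ detected replacements certify about $kg$ future pairs of calls, and these give error $O(1/(kg))$. The better of the two errors is largest at $k=(n/g)^{2/3}$, which explains the exponent $3/2$.

For finite variance, we couple the probe weakly to a lazy version of the walk of \cite{KO}. We implement the walk so that a replacement disturbs the probe only to second order in the coupling.

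\subsubsection{Lower Bound}

We let a hidden coin decide whether a call is answered by the outgoing or the incoming oracle. Rotating a purification of this coin cancels the first-order progress of the algorithm. This use of purifications comes from noisy metrology \cite{FI,DM} and is related to the faulty-oracle bound of Regev and Schiff \cite{RS}. The new difficulty is that lifetimes force a noiseless stretch after each replacement. Balancing the two contributions gives $3/2$. For $g=1$ there is only one forced call per replacement, and a lemma on trigonometric polynomials lets us cancel its contribution too.

\subsection{Organization}

Section~\ref{sec:pre} sets up the model. Sections~\ref{sec:up} and~\ref{sec:low} contain the algorithms and the matching lower bounds. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\mathsf Y,\mathsf Z$ for Pauli matrices. A \emph{probe} is a qubit in a state $\frac12\left(\begin{smallmatrix}1&\Lambda\\ \bar\Lambda&1\end{smallmatrix}\right)$, and $\Lambda$ is its \emph{coherence}. A fresh probe has $\Lambda=1$. Measuring $-\mathsf Y$ gives a sign with expectation $\operatorname{Im}\Lambda$.

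\subsection{Input Model}

The input is a sequence of unitaries $O_1,O_2,\ldots$ on one register, with
\[
O_t\ket\zero=\ket{\psi_t}=\sum_x\sqrt{p_t(x)}\,\ket{\phi_{t,x}}\ket x .
\]
Here $p_t$ is the law of a finite random variable $X_t$ with mean $\mu_t$. The garbage states $\ket{\phi_{t,x}}$ and the action of $O_t$ on other inputs are arbitrary. Call number $t$ applies $O_t$, $O_t^\dagger$ or a controlled version. An idle call counts as a call, and all other operations are free.

\begin{definition}[Lifetimes]
Let $\cL$ be a nonempty set of positive integers. The sequence \emph{has lifetimes in $\cL$} if it is a concatenation of constant \emph{runs} whose lengths lie in $\cL$. Adjacent runs may use the same unitary. A \emph{gap} is a positive integer that is not a sum of elements of $\cL$, with repetition allowed. The number of gaps is $g$.
\end{definition}

\begin{task}[Mean estimation with hidden lifetimes]\label{task}
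Fix $c\in[0,1)$. We are given $\cL$, $\epsilon$ and access to a sequence with lifetimes in $\cL$ such that $|\mu_t-\mu|\le c\epsilon$ for all $t$. Estimate $\mu$ to error $\epsilon$ with probability at least $2/3$.
\end{task}

We consider two cases. In the bounded case, $X_t,\mu\in[0,1]$ and $\epsilon$ is below a small absolute constant. In the finite-variance case, $\operatorname{Var}X_t\le\sigma^2$ for a known $\sigma$, and $\epsilon/\sigma$ is below a small absolute constant. Constants in upper bounds depend only on $c$. All lower bounds hold with $c=0$.

When finite, $g$ is called the genus of the numerical semigroup generated by $\cL$. Part (i) below is standard \cite{RG}.

\begin{lemma}\label{lem:gaps}
Let $j_1<j_2<\cdots$ be the gaps.
(i) $j_i\le2i-1$.
(ii) If $O_t\ne O_{t+1}$ and $j$ is a gap, then $O_{t+j}=O_{t+j+1}$.
\end{lemma}
\begin{proof}
For each $a\in\{0,\ldots,j_i\}$, one of $a$ and $j_i-a$ is a gap, so $2i\ge j_i+1$. For (ii), the distance between two run boundaries is a sum of lifetimes.
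\end{proof}

\subsection{Quantum Subroutines}

The swap test \cite{BCWW} projects two registers onto their symmetric or antisymmetric subspace. We say it \emph{fails} in the second case. On $\ket\psi\ket{\psi'}$ it fails with probability $f/2$, where $f=1-|\langle\psi|\psi'\rangle|^2$ is the \emph{infidelity}.

Put $\kappa=(1-c)/4$. A \emph{sign test at $(\tau,\Delta)$} may start at any position in the sequence. If all $\mu_t-\tau$ lie in $[\kappa\Delta,\Delta]$, or all lie in $[-\Delta,-\kappa\Delta]$, it must return their sign with probability at least $0.8$.

\begin{lemma}\label{lem:search}
Suppose an interval $J\ni\mu$ is known. Suppose sign tests with $n(\Delta)$ calls exist for $\tau\in J$ and $\epsilon\le\Delta\le|J|$, with $\Delta n(\Delta)$ nonincreasing. Then $O(n(\epsilon))$ calls estimate $\mu$ to error $\epsilon$ with probability at least $8/9$.
\end{lemma}
\begin{proof}
While the current interval has length $\Delta>2\epsilon$, test at its midpoint $\tau$. Keep the upper or lower fraction $\rho=(3+c)/4$ of the interval, according to the answer. Either answer retains $\mu$ unless $|\mu-\tau|>(\kappa+c/2)\Delta$, and in that case the test's promise holds. Finally return the midpoint.

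In the $l$-th stage from the end, take a majority of $O(l)$ tests, so that the stage fails with probability at most $10^{-l}$. The total cost is $\sum_lO(l\rho^{l-1})\,n(\epsilon)=O(n(\epsilon))$.
\end{proof}

\section{Upper Bound}\label{sec:up}

The sample mean gives $O(\epsilon^{-2})$ and $O(\sigma^2/\epsilon^2)$ for every sequence. This settles the upper bounds for $g\le1$ in Theorem~\ref{thm:main} and for $m=1$ in Theorem~\ref{thm:heavy}.

\subsection{Mean Estimation of Bounded Random Variables}

Fix $\tau\in[0,1]$. After each oracle, rotate an extra qubit, controlled on $x$, so that its observable $Z=\pm1$ has conditional mean $x-\tau$. In this subsection, $O_t$ and $\psi_t$ include this fixed rotation. Infidelities are unchanged, and $\nu_t:=\bra{\psi_t}Z\ket{\psi_t}=\mu_t-\tau$.

\begin{algorithm}[ht]
\caption{Writing a pair of calls $O_1,O_2$ into a probe}\label{alg:pair}
\begin{algorithmic}[1]
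\STATE With probability $1/5$ perform Line 2. Otherwise perform Line 3.
\STATE Prepare $\ket{\psi_1}$. Apply $\exp(\frac{i\pi}4\mathsf Z_{\rm probe}\otimes Z)$ and then $O_2^\dagger$. Measure the oracle register. If the outcome is not $\zero$, apply $\mathsf Z$ to the probe.
\STATE Prepare $\ket{\psi_1}\ket{\psi_2}$ and run the swap test. If it fails, measure $Z$ on the first register, obtaining $z$, and apply $\operatorname{diag}(iz,1)$ to the probe.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pair}
For any two oracles whose states have infidelity $f$, Algorithm~\ref{alg:pair} multiplies the coherence by a number $\lambda$ with
\[
\operatorname{Im}\lambda=\frac{\nu_2}5,\qquad
\max\Bigl\{\frac15,\ 1-f-\frac25\nu_1^2\Bigr\}\le\operatorname{Re}\lambda\le1 .
\]
\end{lemma}
\begin{proof}
Let $\rho_j=\ket{\psi_j}\bra{\psi_j}$, $G=|\bra{\psi_2}Z\ket{\psi_1}|^2$ and $B=\tr Z(\rho_1\rho_2+\rho_2\rho_1)$. Line 2 has multiplier
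\[
\lambda'=\tfrac12\tr\bigl[(2\rho_2-I)(I+iZ)\rho_1(I+iZ)\bigr]=1-f-G+i(B-\nu_1).
\]
In Line 3, the unnormalized state after a failure is $\frac12(\ket{\psi_1}\ket{\psi_2}-\ket{\psi_2}\ket{\psi_1})$. Hence that line has multiplier
\[
\lambda''=1-\tfrac f2+\tfrac i4(\nu_1+\nu_2-B).
\]
The term $B$ cancels in the mixture:
\[
\lambda=\tfrac15\lambda'+\tfrac45\lambda''=1-\frac{3f+G}5+\frac{i\nu_2}5 .
\]
We have $f,G\in[0,1]$. Splitting $\psi_2$ along $\psi_1$ and its orthogonal complement gives $G\le(|\nu_1|+\sqrt f)^2\le2\nu_1^2+2f$.
\end{proof}

\begin{lemma}\label{lem:blind}
For $\Delta\le1$ and $V\ge0$, there is a procedure $\mathrm{Test}(V)$ that consumes $N(V)=O(\sqrt{1+V}/\Delta)$ pairs of calls. On any fixed list of disjoint pairs with total infidelity at most $V$, it solves the sign test with probability at least $0.9$.
\end{lemma}
\begin{proof}
If $\Delta\sqrt{1+V}>1$, use $O(\Delta^{-2})$ classical samples. Otherwise set
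\[
L=\Bigl\lfloor\frac1{\Delta\sqrt{1+V}}\Bigr\rfloor,\qquad
R=\Bigl\lceil\frac{128^2(1+V)}{\kappa^2}\Bigr\rceil .
\]
Perform $R$ trials. In each, write $L$ pairs into a fresh probe and measure $-\mathsf Y$. Return the sign of the sum of the outcomes.

Suppose all $\nu_t\in[\kappa\Delta,\Delta]$; the other case is symmetric. By Lemma~\ref{lem:pair}, every multiplier has argument in $[\kappa\Delta/6,\Delta]$. The final coherence $\Lambda$ of a trial therefore has argument in $[\kappa L\Delta/6,1]$. If the trial has total infidelity $v$, then
\[
|\Lambda|\ge1-v-\tfrac25L\Delta^2\ge\tfrac35-v,
\qquad\text{so}\qquad
\operatorname{Im}\Lambda\ge(\tfrac35-v)\,\kappa L\Delta/8 .
\]
The sum of the outcomes thus has expectation at least
\[
(\tfrac35R-V)\frac{\kappa L\Delta}8\ge\frac{\kappa R}{32\sqrt{1+V}}\ge4\sqrt R .
\]
Its variance is at most $R$, so Chebyshev's inequality finishes the proof.
\end{proof}

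Together with Lemma~\ref{lem:search}, this gives the following.

\begin{corollary}\label{cor:var}
Under the promise of Theorem~\ref{thm:variation}, $O(\sqrt{1+V}/\epsilon)$ calls suffice.
\end{corollary}

In Task~\ref{task}, the total infidelity can grow linearly with the number of calls. Algorithm~\ref{alg:main} runs two tests on separate probes. One receives arbitrary pairs, and the other receives only pairs that are certified to contain no replacement.

\begin{algorithm}[ht]
\caption{Sign test with hidden lifetimes, for $g\ge2$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $N_0=N(0)$, $h=\min\{N_0,\lfloor g/2\rfloor\}$, $D=\lceil N_0/h\rceil$ and $N_1=N(40D)$.
\STATE Start $\mathrm{Test}(0)$ and $\mathrm{Test}(40D)$. As soon as either finishes, return its answer.
\FOR{at most $40N_1$ rounds}
\STATE Let $t,t+1$ be the next two calls. Toss a fair coin.
\STATE On heads, give this pair to $\mathrm{Test}(40D)$.
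\STATE On tails, run the swap test on $\ket{\psi_t}\ket{\psi_{t+1}}$. Call a failure an \emph{alarm}.
\STATE After an alarm, give the pairs $(t+j_{2i},\,t+j_{2i}+1)$, $i=1,\ldots,h$, to $\mathrm{Test}(0)$, idling in between.
\ENDFOR
\STATE Return an arbitrary sign.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
If $g\ge2$, the bounded case of Task~\ref{task} can be solved with $O(\epsilon^{-1}+g^{-1/2}\epsilon^{-3/2})$ calls.
\end{theorem}
\begin{proof}
The pairs in Line 7 are disjoint and come after call $t+1$. An alarm implies $O_t\ne O_{t+1}$. By Lemma~\ref{lem:gaps}, these pairs have infidelity zero and lie within the next $4h$ calls. After $D$ alarms, $\mathrm{Test}(0)$ has all its pairs.

Condition on the past at the start of a round, and let $f$ be the infidelity of the next pair. The round gives $\mathrm{Test}(40D)$ expected infidelity $f/2$, and raises an alarm with probability $f/4$. There are at most $D$ alarms, so this test receives expected total infidelity at most $2D$. The total exceeds $40D$ with probability at most $1/20$. The loop runs out with probability at most $1/20$, because $N_1$ heads take $2N_1$ tosses in expectation.

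The assignment of pairs depends only on the coins in Line 4 and the outcomes in Line 6. It does not depend on any outcome inside either test. We may therefore condition on the assignment and apply Lemma~\ref{lem:blind} to the test that finishes. The total failure probability is at most $0.2$.

The number of calls is at most $80N_1+4hD\le80N_1+8N_0$. Since $D=O(1+1/(g\Delta))$, this is $O(\Delta^{-1}+g^{-1/2}\Delta^{-3/2})$. Apply Lemma~\ref{lem:search}.
\end{proof}

\begin{remark}
As in \cite{Hu}, sub-Gaussian variables with parameter $K$ reduce to the bounded case. Clip them to an interval of radius $O(K\sqrt{\log(K/\epsilon)})$ around one classical sample. With probability $0.99$ this moves every mean by at most $(1-c)\epsilon/2$. Theorem~\ref{thm:main} therefore extends to them, with $\epsilon/K$ in place of $\epsilon$, up to logarithmic factors that we do not determine.
\end{remark}

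\subsection{Mean Estimation of Random Variables with Finite Variance}

For a coupling $\theta>0$, let $Y$ be the observable $\theta(x-\tau)$ on the value register, and put $A=(I+iY)^{-1}$. Then $A^\dagger A+(I-A)^\dagger(I-A)=I$, so Line 4 of Algorithm~\ref{alg:block} is an isometry.

\begin{algorithm}[ht]
\caption{Writing a block of $2L$ calls into a probe}\label{alg:block}
\begin{algorithmic}[1]
\STATE Initialize a register $Q$ to $\ket\zero$.
\FOR{$j=1,\ldots,L$}
\STATE Apply the next oracle to $Q$. Append a flag qubit $\ket0$.
\STATE Controlled on the probe being $\ket0$, map $\ket\varphi_Q\ket0\mapsto A\ket\varphi\ket0+(I-A)\ket\varphi\ket1$.
\STATE Apply the inverse of the next oracle to $Q$.
\STATE Controlled on flag $0$, swap $Q$ with a fresh register $Q'$ in state $\ket\zero$.
\STATE Flip the flag, controlled on $Q\ne\zero$. Discard the flag and $Q'$.
\ENDFOR
\STATE Discard $Q$.
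\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Let $0<\xi\le1/6$ and $0<a\le\xi^2$. Suppose the block meets at most two runs, and its oracles satisfy $|\E Y|\le a/L$ and $\E Y^2\le\xi^2a$. Let $y_j$ be the mean of $Y$ for the $j$-th forward call. Then Algorithm~\ref{alg:block} multiplies the coherence by a number $\alpha$ with
\[
|\alpha|\le1,\qquad\bigl|\alpha-e^{-i(y_1+\cdots+y_L)}\bigr|\le12\xi a .
\]
\end{lemma}

The proof is in Appendix~\ref{app:block}.

\begin{theorem}\label{thm:upvar}
If $m=\min\cL\ge2$, the finite-variance case of Task~\ref{task} can be solved with $O(\sigma/\epsilon+\sigma^2/(m\epsilon^2))$ calls.
\end{theorem}
\begin{proof}
One classical sample gives an interval $J$ of length $22\sigma$ that contains $\mu$ with probability $0.99$. Under the promise of a sign test with $\Delta\le|J|$, we have $\E(X_t-\tau)^2\le\bar\sigma^2$, where $\bar\sigma=23\sigma$. Set
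\[
\xi=\frac\kappa{60},\qquad
L=\min\Bigl\{\Bigl\lfloor\frac m2\Bigr\rfloor,\Bigl\lfloor\frac{\bar\sigma}\Delta\Bigr\rfloor\Bigr\},\qquad
\theta=\frac{\xi^2L\Delta}{\bar\sigma^2},\qquad a=L\theta\Delta .
\]
Then $a\le\xi^2$, $\theta^2\bar\sigma^2=\xi^2a$, and every block meets at most two runs. So Lemma~\ref{lem:block} applies.

Write $\lfloor1/a\rfloor$ blocks into one probe. Its coherence ends within $12\xi=\kappa/5$ of $e^{-i\Phi}$, where $\Phi$ has the required sign and $\kappa/2\le|\Phi|\le1$. Since $|\sin\Phi|\ge2\kappa/5$, measuring $\mathsf Y$ has bias at least $\kappa/5$ towards that sign. A constant number of repetitions gives a sign test with $O(L/a)=O(\sigma/\Delta+\sigma^2/(m\Delta^2))$ calls. Apply Lemma~\ref{lem:search}.
\end{proof}

\section{Lower Bound}\label{sec:low}

We compare two hypotheses $e\in\{0,1\}$ whose means differ by more than $2\epsilon$. Purify the algorithm and assume that it makes exactly $n$ calls. A control observable $\mathsf D$ with eigenvalues $1,-1,0$ selects a forward, inverse or idle call.

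The adversary draws a \emph{script}, with the same law under both hypotheses. The script declares each call \emph{sharp} or \emph{blurred}. A sharp call applies a specified unitary $U^e$. A blurred call applies $U_0^e$ or $U_1^e$ according to a fresh fair coin, which is not part of the script and is never used again. We represent it by the isometry
\[
\tfrac1{\sqrt2}\bigl(\ket0\otimes U_0^e+\ket1\otimes U_1^e\bigr).
\]
Under hypothesis $1$ we may follow this by any script-dependent unitary on the coin, without affecting the algorithm. Given the script, let $W_t^e$ be the resulting map for call $t$, and let $\Psi_t^e$ be the state just before it. Put $\Gamma_t=(W_t^0)^\dagger W_t^1$.

\begin{lemma}\label{lem:progress}
If the algorithm identifies each hypothesis with probability at least $0.66$, then
\[
\Bigl|\sum_{t=1}^n\E\,\bra{\Psi_t^0}(\Gamma_t-I)\ket{\Psi_t^1}\Bigr|\ge\frac1{20},
\]
where the expectation is over scripts.
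\end{lemma}
\begin{proof}
The sum telescopes to $\E\langle\Psi^0_{\rm final}|\Psi^1_{\rm final}\rangle-1$. After purifying the script, this expectation is the overlap of two purifications of the algorithm's final states. Those states have trace distance at least $0.32$. Hence the overlap has modulus at most $\sqrt{1-0.32^2}<0.95$.
\end{proof}

\subsection{Lower Bounds for General Lifetimes}

Here the oracles are $e^{-is\vartheta\mathsf Y}$ with $s=\pm1$. Both signs prepare a Bernoulli variable of mean $\sin^2\vartheta$. A call acts as $e^{-is\vartheta H}$, where $H=\mathsf Y\otimes\mathsf D$ has eigenvalues in $\{0,\pm1\}$.

\begin{theorem}\label{thm:low}
If $g\ge1$, the bounded case of Task~\ref{task} requires $\Omega(\epsilon^{-1}+g^{-1/2}\epsilon^{-3/2})$ calls. With arbitrary lifetimes and at most $k$ replacements, it requires $\Omega(\min\{\sqrt{1+k}/\epsilon,\epsilon^{-2}\})$ calls.
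\end{theorem}
\begin{proof}
Let $\eta=3\epsilon$ and use the angle $\vartheta_e=\pi/4+e\eta$. A sharp call with sign $s$ has
\begin{equation}\label{eq:sharp}
\Gamma=\cos(\eta H)-is\sin(\eta)H,\qquad\|\Gamma-I\|\le\eta .
\end{equation}
A constant sequence therefore gives $n\ge1/(20\eta)$. This covers $g=\infty$ and $k=0$.

For an integer $h\ge0$ and $2\eta\le\gamma\le1$, consider the following script. The first $h$ calls, and the $h$ calls after each blurred call, are \emph{protected}: they are sharp and use the current sign $s$. Every other call is \emph{exposed}. With probability $1-\gamma$, an exposed call is sharp with sign $s$. Otherwise it is blurred between $s$ and $-s$, and the current sign becomes $-s$.

Rotate the coin of a blurred call by $\left(\begin{smallmatrix}\cos\beta&\sin\beta\\-\sin\beta&\cos\beta\end{smallmatrix}\right)$. Since $\sin((\vartheta_0+\vartheta_1)H)=\cos(\eta)H$, that call has
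\begin{equation}\label{eq:blur}
\Gamma=\cos\beta\,\cos(\eta H)+is\sin\beta\,\cos(\eta)H .
\end{equation}
Choose $\beta\in[0,\pi/2]$ with $\sin\beta=\frac{1-\gamma}\gamma\tan\eta\le2\eta/\gamma$. The imaginary terms of \eqref{eq:sharp} and \eqref{eq:blur} then cancel on average. Conditioned on the earlier script, an exposed call satisfies
\[
\|\E\Gamma-I\|\le\gamma(1-\cos\beta)+\eta^2/2\le5\eta^2/\gamma .
\]
The states before a call depend only on the earlier script. The expected number of protected calls is at most $h(1+\gamma n)$. Lemma~\ref{lem:progress} now gives
\begin{equation}\label{eq:trade}
\frac1{20}\le\frac{5n\eta^2}\gamma+\eta h(1+\gamma n).
\end{equation}

For finite $g$, take $h=2g$. Every maximal constant stretch has length at least $2g$, which is a sum of lifetimes by Lemma~\ref{lem:gaps}(i). So the sequence is a valid input. If $\eta h>1/40$, the claim follows from $n\ge1/(20\eta)$. Otherwise take $\gamma=2\sqrt{\eta/h}$ in \eqref{eq:trade}, which yields $n\ge1/(180\sqrt h\,\eta^{3/2})$.

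For $k\ge1$ replacements, take $h=0$ and $\gamma=\min\{1,k/(100n)\}$. If $\gamma<2\eta$, then $n>k/(200\eta)$ and we are done. Otherwise, with probability at least $0.99$ there are at most $k$ blurred calls, and hence at most $k$ replacements. The algorithm then succeeds with overall probability at least $0.66$, and \eqref{eq:trade} gives the claim.
\end{proof}

After rescaling, the next result is essentially the Bernoulli lower bound of \cite{Hu}. We include a short proof in our model.

\begin{theorem}\label{thm:lowvar}
The finite-variance case requires $\Omega(\sigma/\epsilon+\sigma^2/(m\epsilon^2))$ calls, where $m=\min\cL$.
\end{theorem}
\begin{proof}
Let outcome $1$ stand for the value $\sigma^2/(3\epsilon)$. Compare the angles $0$ and $\vartheta=\arcsin(3\epsilon/\sigma)$. The means are $0$ and $3\epsilon$, and the variances are at most $\sigma^2$. As before, $n\vartheta\ge1/20$.

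Now use runs of length $m$ with independent uniform signs. The algorithm's circuit $C(\vartheta)$ during one run satisfies $\|C''\|\le m^2$. Hence $\|\E_s\,C(0)^\dagger C(s\vartheta)-I\|\le m^2\vartheta^2/2$. Grouping the sum in Lemma~\ref{lem:progress} by runs gives $\lceil n/m\rceil m^2\vartheta^2\ge1/10$. If $n\ge m$, this gives $n=\Omega(1/(m\vartheta^2))$. If $n<m$, the same bound follows from $nm>n^2\ge1/(20\vartheta)^2$.
\end{proof}

\subsection{Lower Bound for $g\le1$}

We now need a richer family. For $\omega\in(\mathbb R/2\pi\mathbb Z)^3$, the oracle first prepares a uniform superposition over a garbage index $j\in\{1,2,3\}$. It then applies $e^{-i\omega_j\mathsf Y}$ to the outcome bit. Its mean is $\mu(\omega)=\frac13\sum_j\sin^2\omega_j$. Absorbing the fixed preparation into the algorithm, a call acts as
\[
U_\omega=e^{-i\,\omega\cdot H},\qquad H_j=\ket j\bra j\otimes\mathsf Y\otimes\mathsf D .
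\]
Thus $U_\omega$ is a combination of seven fixed orthogonal projectors, with coefficients $1$ and $e^{\pm i\omega_j}$.

Let $\mathcal M=\{\omega:\mu(\omega)=1/2\}$. Let $\mathcal P$ be the space of trigonometric polynomials whose frequencies $k\in\mathbb Z^3$ satisfy $\|k\|_1\le2$.

\begin{lemma}\label{lem:design}
There are a finite set $\mathcal F\subset\mathcal M$ and vectors $r_a,v_{ab}\in\mathbb R^3$, for $a,b\in\mathcal F$, such that:
\begin{enumerate}
\item[(i)] the seven functions $1,e^{\pm i\omega_j}$ are linearly independent on $\mathcal F$;
\item[(ii)] $\nabla\mu(a)\cdot r_a=\nabla\mu(b)\cdot v_{ab}=1$;
\item[(iii)] $\E_{b\in\mathcal F}[v_{ab}\cdot f(b)]=r_a\cdot f(a)$ for all $a\in\mathcal F$ and $f\in\mathcal P^3$, where $b$ is uniform.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:design}. Part (iii) will make the second call to a new oracle contribute, on average, as though no replacement had occurred.

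\begin{theorem}\label{thm:one}
If $g\le1$, the bounded case of Task~\ref{task} requires $\Omega(\epsilon^{-2})$ calls.
\end{theorem}
\begin{proof}
Every length at least $2$ is a sum of lifetimes. Put $\eta=3\epsilon$. Each oracle has a label $b\in\mathcal F$ and a velocity $v$ with $\nabla\mu(b)\cdot v=1$. Under hypothesis $0$ its angles are $b$. Under hypothesis $1$ they are $b+\eta'v$, where $\eta'=\eta+O(\eta^2)$ makes the mean exactly $1/2+\eta$. The first oracle has any label $a$ and velocity $r_a$. An oracle with label $b$ that replaces one with label $a$ has velocity $v_{ab}$.

\paragraph{The script.}
Begin with two sharp calls, which contribute $O(\eta)$ to the sum in Lemma~\ref{lem:progress}. Then repeatedly choose one of three moves, each with probability $1/3$. New labels $b$ are uniform in $\mathcal F$.
\begin{itemize}
\item \emph{Stay:} one sharp call to the current oracle.
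\item \emph{Jump:} two sharp calls to a new oracle with label $b$.
\item \emph{Blur:} one call blurred between the current oracle and a new one with label $b$, followed by two sharp calls to the new one.
\end{itemize}
Every oracle answers at least two consecutive calls, so the input is valid.

Let $\mathsf h$ be a history of completed moves, with current label $a$ and velocity $u$. Write $R_a=r_a\cdot H$ and $H_{ab}=v_{ab}\cdot H$. A sharp call with velocity $v$ has $\Gamma=I-i\eta\,v\cdot H+O(\eta^2)$. Rotate the coin of a blurred call by $\exp\left(-i\eta\left(\begin{smallmatrix}0&z_b\\ \bar z_b&0\end{smallmatrix}\right)\right)$, where $z_b=O(1)$ may depend on $\mathsf h$. That call has
\[
\Gamma=I-\frac{i\eta}2\bigl(u\cdot H+H_{ab}+z_bU_a^\dagger U_b+\bar z_bU_b^\dagger U_a\bigr)+O(\eta^2).
\]
Write $I-\frac{i\eta}3G_{\mathsf h}+O(\eta^2)$ for the average of $\Gamma$ at the first call after $\mathsf h$. By Lemma~\ref{lem:design}(i), the operators $U_a^\dagger U_b$ span the seven projectors. We can therefore make $G_{\mathsf h}$ equal to any prescribed operator $y\cdot H$ with $\|y\|=O(1)$, using bounded $z_b$.

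\paragraph{The contribution of one move.}
Let $\Psi^e_{\mathsf h}$ be the states after $\mathsf h$, just before the next call. For a word $w$ of labels, let $C_w$ be the circuit that continues the algorithm for $|w|$ calls, answered by the unperturbed oracles listed in $w$. Define
\[
[\mathsf h;w;G]=\Pr[\mathsf h]\,\bra{\Psi^0_{\mathsf h}}C_w^\dagger GC_w\ket{\Psi^1_{\mathsf h}} .
\]
Set this to zero if the call following $w$ has index greater than $n$.

The map of each call differs by $O(\eta)$ between the hypotheses. Hence the move after $\mathsf h$ contributes $-\frac{i\eta}3\Sigma_{\mathsf h}+O(\eta^2\Pr[\mathsf h])$, where
\begin{align*}
\Sigma_{\mathsf h}={}&[\mathsf h;\emptyset;G_{\mathsf h}]+\E_b[\mathsf h;b;H_{ab}]\\
&+\tfrac12\E_b\bigl([\mathsf h;a;H_{ab}]+[\mathsf h;b;H_{ab}]+[\mathsf h;ab;H_{ab}]+[\mathsf h;bb;H_{ab}]\bigr).
\end{align*}
The second term comes from the second call of a jump. The second line comes from the last two calls of a blur.

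For fixed $w$, the function $\omega\mapsto[\mathsf h;w\omega;H_j]$ belongs to $\mathcal P$. Lemma~\ref{lem:design}(iii) therefore gives $\E_b[\mathsf h;wb;H_{ab}]=[\mathsf h;wa;R_a]$. Applied to constant functions, it also gives $\E_bH_{ab}=R_a$. Consequently,
\begin{equation}\label{eq:move}
\Sigma_{\mathsf h}=[\mathsf h;\emptyset;G_{\mathsf h}]+2[\mathsf h;a;R_a]+\tfrac12[\mathsf h;aa;R_a]+\tfrac12\E_b[\mathsf h;bb;H_{ab}].
\end{equation}

\paragraph{Cancellation.}
The words $a$, $aa$ and $bb$ are produced by one stay, two stays and a jump to $b$. These continuations have probabilities $1/3$, $1/9$ and $1/(3|\mathcal F|)$. Up to $O(\eta\Pr[\mathsf h])$, the last three terms of \eqref{eq:move} thus equal
\[
[\mathsf h\,\mathrm{stay};\emptyset;6R_a]
+[\mathsf h\,\mathrm{stay}\,\mathrm{stay};\emptyset;\tfrac92R_a]
+\sum_b[\mathsf h\,\mathrm{jump}_b;\emptyset;\tfrac32H_{ab}].
\]
Accordingly, we prescribe
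\[
G_{\mathsf h}=\begin{cases}
-6R_a&\text{if $\mathsf h$ ends with exactly one stay at label $a$},\\
-\frac{21}2R_a&\text{if $\mathsf h$ ends with at least two stays at label $a$},\\
-\frac32H_{ab}&\text{if $\mathsf h$ ends with a jump from $a$ to $b$},\\
0&\text{otherwise.}
\end{cases}
\]
All first-order terms now cancel in the sum over histories. Terms that cancel refer to the same call index, so stopping at $n$ leaves no boundary term. Histories with fewer than $n$ calls satisfy $\sum_{\mathsf h}\Pr[\mathsf h]\le n$. Lemma~\ref{lem:progress} gives $1/20\le O(\eta+n\eta^2)$, and so $n=\Omega(\epsilon^{-2})$.
\end{proof}

\appendix

\section{Proof of the Upper Bound}\label{app:block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Consider a step with forward oracle $O$ and inverse oracle $O'$, whose states are $\psi$ and $\psi'$. In the branch where the probe is $\ket1$, the register $Q$ starts and ends the step in $\ket\zero$. The discarded registers end in the pure state $(O'^\dagger\ket\psi)\ket0$.

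In the other branch, project the discarded registers of every step onto these states. This leaves vectors $q_j$ in $Q$ with $q_0=\ket\zero$ and $\|q_j\|\le1$. Put $\alpha_j=\langle\zero|q_j\rangle$. The coherence is multiplied by $\alpha=\alpha_L$. With $\varphi_j=Oq_{j-1}$, the circuit gives
\[
q_j=\bra\psi A\ket{\varphi_j}\,\ket\zero+\langle\psi|\psi'\rangle\,(I-\ket\zero\bra\zero)\,O'^\dagger(I-A)\varphi_j .
\]
In particular, $\alpha_j=\bra\psi A\ket{\varphi_j}$ regardless of $O'$. Define
\[
v_j=\varphi_j-\alpha_{j-1}\psi,\qquad \tilde v_j=(I-\ket\psi\bra\psi)(I-A)\varphi_j .
\]
Both vectors are orthogonal to $\psi$, and
\[
\|v_j\|^2\le1-|\alpha_{j-1}|^2,\qquad\|\tilde v_j\|^2\le1-|\alpha_j|^2 .
\]
With $E=\max_j|1-\alpha_j|$, both norms are therefore at most $\sqrt{2E}$.

The identity $A-iY(I-A)=I-iY$ gives
\begin{align}
\alpha_j-i\langle Y\psi|\tilde v_j\rangle
&=\bra\psi(I-iY)\ket{\varphi_j}+iy_j(\alpha_{j-1}-\alpha_j)\notag\\
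&=\alpha_{j-1}-i\langle Y\psi|v_j\rangle-iy_j\alpha_j .\label{eq:conserved}
\end{align}
If forward calls $j$ and $j+1$ lie in the same run, so does the inverse call between them, and then $v_{j+1}=\tilde v_j$. Summing \eqref{eq:conserved} over at most two runs thus leaves at most four inner products. Each has modulus at most $\xi\sqrt a\sqrt{2E}$. For every $l\le L$,
\begin{equation}\label{eq:sum}
\Bigl|\alpha_l-1+i\sum_{j\le l}y_j\alpha_j\Bigr|\le6\xi\sqrt{aE}.
\end{equation}
It follows that $E\le a+\sqrt{aE}\le a+(a+E)/2$, so $E\le3a$. Substituting this into \eqref{eq:sum} yields
\[
\bigl|\alpha_L-e^{-i\sum_jy_j}\bigr|\le6\sqrt3\,\xi a+3a^2+\tfrac12a^2\le12\xi a .\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{app:design}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
It suffices to treat real polynomials. Put $q(\omega)=\sum_j\cos2\omega_j$. Then $\mathcal M=\{q=0\}$ and $\nabla\mu=\frac13(\sin2\omega_j)_j$. The gradient never vanishes on $\mathcal M$, because three signs cannot sum to zero. Set $r_\omega=\nabla\mu(\omega)/\|\nabla\mu(\omega)\|^2$.

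\emph{Claim.} If $f\in\mathcal P^3$ is parallel to $\nabla\mu$ at every point of $\mathcal M$, then $f=\lambda\nabla\mu$ on $\mathcal M$ for a single constant $\lambda$.

Fix $x\in\{0,\pi/2,\pi,3\pi/2\}$. The polynomial $f_1(x,\cdot,\cdot)$ vanishes on the curve
\[
\cos2\omega_2+\cos2\omega_3=-\cos2x .
\]
This curve is invariant under $\omega_i\mapsto-\omega_i$ and $\omega_i\mapsto\omega_i+\pi$, for $i=2,3$. Hence the component of the polynomial in each character of this symmetry group also vanishes on the curve.

The noninvariant basis functions are $\cos\omega_i$, $\sin\omega_i$, $\sin2\omega_i$ and the four products of first-degree factors in $\omega_2$ and $\omega_3$. They have distinct characters. None of them vanishes at a point with $\cos2\omega_2=\cos2\omega_3=-\frac12\cos2x$, so all their coefficients are zero. What remains is affine in $(\cos2\omega_2,\cos2\omega_3)$ and vanishes on a line segment. Therefore $f_1(x,\cdot,\cdot)=\beta\,q(x,\cdot,\cdot)$. Here $\beta$ is the coefficient of $\cos2\omega_2$ in $f_1$, which does not depend on $x$ by the degree bound.

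For fixed $\omega_2,\omega_3$, the polynomial $f_1-\beta q$ has degree at most two in $\omega_1$ and vanishes at all four zeros of $\sin2\omega_1$. It is therefore a multiple of $\sin2\omega_1$. The degree bound again makes the multiple constant. The same argument applies to $f_2$ and $f_3$, so $f_j=\lambda_j\sin2\omega_j$ on $\mathcal M$. Parallelism at $(\pi/4,\pi/4,\pi/4)$ forces $\lambda_1=\lambda_2=\lambda_3$. This proves the claim.

Let $\mathcal T$ be the span of the functionals $f\mapsto t\cdot f(\omega)$ on $\mathcal P^3$, where $\omega\in\mathcal M$ and $t\perp\nabla\mu(\omega)$. It has finite dimension, so the functionals at the points of some finite set $\mathcal F$ already span it. The functions $1,\cos\omega_j,\sin\omega_j$ have distinct characters under the symmetries in all three coordinates, and none vanishes at $(\pi/4,\pi/4,\pi/4)$. Adding the orbit of that point to $\mathcal F$ ensures (i).

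For $a\in\mathcal F$, consider the functional
\[
f\longmapsto r_a\cdot f(a)-\E_b[r_b\cdot f(b)].
\]
By the claim, it vanishes on every $f$ annihilated by $\mathcal T$. It therefore belongs to $\mathcal T$, and equals $f\mapsto\E_b[t_{ab}\cdot f(b)]$ for some vectors $t_{ab}\perp\nabla\mu(b)$. The vectors $v_{ab}=r_b+t_{ab}$ satisfy (ii) and (iii).
\end{proof}

\end{document}
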